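\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\one}{\mathbf{1}}

\title{The Minimax Rate for Factor Copula Density Estimation using Proxies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a one-factor copula model with $d$ variables, averages of the variables can stand in for the latent factor. Ghanbari, Krupskiy, Tafakori and Wang used such a proxy to estimate the copula density of $K$ of the variables from $n$ observations. For linking densities with $p\ge2$ derivatives, their pointwise error bound is $n^{-p/(2p+2)}+\sqrt{\ln n/d}$. We determine the minimax rate for this problem, up to constants and for every $d\ge K$, when the derivatives are bounded. It is
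\[
n^{-\frac{p}{2p+1}}\Big\{1+\sum_{k=2}^K\ln_+^{k-1}\frac{n^{1/(2p+1)}}{(d\ln d)^{k/2}}\Big\}^{\frac{p+1}{2p+1}}.
\]
Thus the exponent is that of univariate density estimation, even for fixed $d$. The rate available with an observed factor is reached if and only if $d\ln d\gtrsim n^{1/(2p+1)}$. The estimator depends only on ranks. A version without proxies has the same exponent for Gaussian, Clayton and Gumbel linking copulas, whose densities are unbounded.
\end{abstract}

\section{Introduction}

The factor copulas of \citet{KJ13} describe the dependence among many variables through bivariate copulas that link each variable to a latent factor. Inference is complicated by the fact that the factor is never seen. \citet{KJ22} replaced it by a proxy formed from an average of the observed variables, and \citet{FJ24} developed proxies for models with several factors.

The closest work to ours is that of \citet{GKTW25}. Motivated by the vine estimator of \citet{NC16}, they estimate each linking density by a bivariate kernel smoother applied to the proxy, and then integrate the product of $K$ such estimates. Their Theorem 2.1 states that the error at a fixed interior point is
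\begin{equation}\label{old}
O_p\big(n^{-p/(2p+2)}+\sqrt{\ln n/d}\big),
\end{equation}
where $p\ge2$ is the smoothness of the linking densities. The first term is the rate of bivariate density estimation. The second vanishes only if $d$ grows faster than $\ln n$. No lower bound is given.

Conditional independence is known to speed up density estimation in other settings. For finite mixtures of products of Lipschitz densities, \citet{VL21} obtained the univariate $L^1$ rate up to logarithms. \citet{CKT24} proved nearly matching bounds for bivariate densities of low rank, and \citet{V23} studied infinitely many components. Univariate rates, up to logarithms, also hold under dominating mixed smoothness. There they are attained with the sparse tensor construction of \citet{S63}; see \citet{N00} and \citet{A16}, whose framework includes copula densities. These papers use integrated losses and have no auxiliary variables.

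A second line of work asks how much can be learned from many measurements of a latent variable. \citet{VKVK19} showed that, over a wide range of $t$, a population of $n$ binomial parameters with $t$ trials each can be resolved at scale $(t\ln n)^{-1/2}$. \citet{LK26} give minimax rates for smooth populations. \citet{CD26} estimate the latent density of a linear factor model with Gaussian noise at the oracle rate when the dimension is large enough. In our problem the target is the density of a fixed group of observed variables, and the links are unknown, non-linear and different from one another.

We find the pointwise minimax rate jointly in $n$ and $d$, including its logarithmic factors. Neither term of \eqref{old} is necessary. The exponent improves to $p/(2p+1)$ for every $d\ge K$, and additional variables affect only a power of $\ln n$. That power falls to zero in $K-1$ steps as $d$ increases. To our knowledge, this dependence on $d$ and the matching lower bound are new.

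Our estimator is a Smolyak sum in which the coarse resolution levels are replaced by a regression on proxies. The regression uses two existing ideas: repeated fitting of residuals, as in boosting \citep{BY03}, and the correction for Gaussian measurement error of \citet{St89}. The lower bound uses Le Cam's two-point method, with linking copulas that oscillate in the factor too quickly for the other variables to follow.

Section 2 describes the model and the estimator and states the results. Section 3 gives examples, and Section 4 discusses limitations. All proofs are in the Appendix.

\section{Methodology}

Throughout, $K\ge2$ and $p\ge2$ are fixed integers, while $d\ge K$ may depend on $n$ in any way. We write $n_*=n^{1/(2p+1)}$ and $\ln_+x=\max(\ln x,0)$. The $C^p$ norm of a function is the largest supremum norm of its derivatives of orders $0,\dots,p$.

\subsection{One-factor copula models}

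We observe $n$ independent copies, called rows, of a vector $(X_1,\dots,X_d)$ with unknown continuous marginal distribution functions $F_j$. The variables $U_j=F_j(X_j)$ are conditionally independent given a latent $V\sim U(0,1)$, and $(U_j,V)$ has copula density $c_j(x,v)$. For a fixed point $(u_1,\dots,u_K)\in(0,1)^K$, the target is
\[
\theta=c_{1:K}(u_1,\dots,u_K)=\int_0^1\prod_{j=1}^Kc_j(u_j,v)\dd v .
\]
Fix $h>0$ such that $I_j=[u_j-2h,u_j+2h]\subset(0,1)$ for all $j\le K$.

\subsection{Proposed non-parametric estimator}\label{sec:est}

Let $\gamma=1/(8K)$, and let $B$ be the least integer with $p(1-1/p)^B\le\gamma$. Split the rows into folds $0,\dots,B+3$ of size $\lfloor n/(B+4)\rfloor$. We write $\mathbb P_b$ for the average over fold $b$. The construction has five steps.

\begin{itemize}
\item \textbf{Pseudo-observations and kernels.} Put $\hat U_j=\hat F_j(X_j)$, where $\hat F_j$ is the empirical distribution function from fold $0$. Choose $\varphi\in C^2(\mathbb R)$, supported in $[-h,h]$, with $\int\varphi=1$ and $\int x^k\varphi(x)\dd x=0$ for $1\le k<p$. Define
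\[
\varphi_\ell(x)=2^\ell\varphi(2^\ell x),\qquad Z_{j,\ell}=\varphi_\ell(\hat U_j-u_j).
\]

\item \textbf{Proxies.} If $d\le n_*^{1/K}$, set $a=1$ and $W_1=\dots=W_K=0$, and go to the last step. We call this choice the \emph{proxy-free} estimator. Otherwise put
\[
m=\Big\lfloor\frac{\min(d,n_*)-K}{K(B+1)}\Big\rfloor,\qquad a=\big\lfloor\tfrac12\log_2(m\ln m)\big\rfloor,\qquad \tau=\frac{\ln m}{\sqrt m}.
\]
From the indices $K<l\le\min(d,n_*)$, form $K(B+1)$ disjoint blocks of size $m$, and assign $B+1$ blocks to each $j\le K$. The next two steps are carried out separately for each $j$. In them, $S_1,\dots,S_{B+1}$ are the averages of the $\hat U_l$ over the blocks assigned to $j$.

\item \textbf{Fitting residuals on fresh proxies.} Let $\varrho_0=1$ and $\varrho_b=\tau\varrho_{b-1}^{1-1/p}$, and let
\[
\mathcal W_b=\{w\in C^p[0,1]:\ \|w\|_{C^p}\le A_b,\ \|w'\|_\infty\le A_b\varrho_b/\tau\}.
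\]
The constants $A_1,\dots,A_B$ do not depend on $n$ or $d$ and are chosen in the Appendix. Start from $R_0=Z_{j,a}$. For $b=1,\dots,B$, let $\hat w_b$ minimize
\[
\Xi_b(w)=\sup_{0\le x\le1}\big|\mathbb P_b\big[(R_{b-1}-w(x))\one\{|S_b-x|\le2\tau\}\big]\big|
\]
over $\mathcal W_b$ to within $1/n$, and put $R_b=R_{b-1}-\hat w_b(S_b)$. For measurability, take the first such function in a fixed sequence that is dense in $\mathcal W_b$ for the supremum norm.

\item \textbf{Correcting for the noise in the last proxy.} Write $S=S_{B+1}$. For $x\in[0,1]$, let $i,i'$ be the two rows of fold $B+1$ whose values of $S$ are nearest to $x$, with ties broken by index. Set
\[
\hat\sigma^2(x)=\frac1{2m}\sum_l\big(\hat U_l^{(i)}-\hat U_l^{(i')}\big)^2\in[0,\tfrac12],
\]
where $l$ runs over the block of $S$. For a trigonometric polynomial $q(x)=\sum_kq_ke^{\ii kx}$, define
\[
q^{[s]}(x)=\sum_kq_ke^{k^2s/(2m)}e^{\ii kx},\qquad \mathcal Dq(x)=q^{[\hat\sigma^2(x)]}(x).
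\]
Let $\mathcal Q$ be the set of real trigonometric polynomials with degree at most $N=\lfloor\sqrt{m\ln m}/(4K)\rfloor$ and supremum norm at most $\beta=m^{-p/2+\gamma}$. Let $\hat q$ be a measurable minimizer over $\mathcal Q$ of
\[
\hat\Psi(q)=\max_{f\in\mathcal Q-q}\mathbb P_{B+2}\Big[R_B\,\mathcal D(f^{2K-1})(S)-\mathcal D\big(qf^{2K-1}+\tfrac12f^{2K}\big)(S)\Big].
\]
The fitted value for variable $j$ is $W_j=\sum_{b=1}^B\hat w_b(S_b)+\mathcal D\hat q(S)$.

\item \textbf{Estimating the copula density.} For levels $\ell$ in $\mathcal L=\{0\}\cup\{a,a+1,\dots\}$, put
\begin{equation}\label{Y}
Y_{j,0}=W_j,\qquad Y_{j,a}=Z_{j,a}-W_j,\qquad Y_{j,\ell}=Z_{j,\ell}-Z_{j,\ell-1}\quad(\ell>a).
\end{equation}
Let $\Gamma(s)=1+\sum_{k=2}^K(s-ka)_+^{k-1}$ and $\Gamma_*=\Gamma(\log_2n_*)$, and let $L$ be the least integer with $2^{(2p+1)L}\ge n\Gamma_*$. With $|\bl|=\sum_j|\ell_j|$, the estimator is
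\begin{equation}\label{est}
\hat\theta=\mathbb P_{B+3}\Big[\sum_{\bl\in\mathcal L^K,\ |\bl|\le L}\ \prod_{j=1}^KY_{j,\ell_j}\Big].
\end{equation}
\end{itemize}

Both the bias and the variance of \eqref{est} are governed by the number of multi-indices with $|\bl|$ near $L$. The proxies reduce this number by making the levels $1,\dots,a-1$ unnecessary.

\subsection{Asymptotic properties}

Fix $M\ge3$ and $0<\kappa\le1/8$.

\begin{assumption}\label{ass}
The linking densities satisfy the following conditions.
\begin{itemize}
\item[(a)] $\|c_j(\cdot,v)\|_{C^p(I_j)}\le M$ for $j\le K$ and $0<v<1$.
\item[(b)] $\|c_j(x,\cdot)\|_{C^p[0,1]}\le M$ for $j\le d$ and $0<x<1$.
\item[(c)] $\frac{\mathrm d}{\mathrm dv}E(U_j\mid V=v)\ge\kappa$ for $K<j\le d$ and $0\le v\le1$.
\end{itemize}
\end{assumption}

\begin{remark}
Condition (c) is the slope condition in Remark 2.1 of \citet{GKTW25}. Conditions (a) and (b) put uniform bounds on derivatives that those authors assume to exist on the open square. We do not assume any rate for the estimated margins, the proxies or the kernel estimators.
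\end{remark}

The lower bound holds on a smaller class. Let $\mathcal P_d^0$ consist of the models with uniform margins in which every linking copula is stochastically increasing, satisfies the inequality in (c), and has a density with $c_j\ge1/4$ and $\|c_j\|_{C^p([0,1]^2)}\le M$.

In all statements, the constant $C$ and the meaning of ``large $n$'' depend only on $K,p,M,\kappa,h,\varphi$ and $u_1,\dots,u_K$. In particular, they do not depend on $d$. For a new row, let $\bar W_j(v)$ be the conditional mean of $W_j$ given $V=v$ and folds $0,\dots,B+2$.

\begin{proposition}\label{prop}
Let Assumption \ref{ass} hold, let $n$ be large and let $d>n_*^{1/K}$. Then $|W_j|\le C$ for every sample. With probability at least $1-Ce^{-\ln^2n/C}$,
\[
\|\bar W_j-c_j(u_j,\cdot)\|_{L^K[0,1]}\le C(m\ln m)^{-p/2},\qquad j=1,\dots,K.
\]
\end{proposition}
We prove this in Appendix \ref{app:prop}.

\begin{theorem}\label{thm}
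Define
\[
\Lambda_{n,d}=1+\sum_{k=2}^K\ln_+^{k-1}\frac{n^{1/(2p+1)}}{(d\ln d)^{k/2}},\qquad
\rho_{n,d}=n^{-\frac p{2p+1}}\Lambda_{n,d}^{\frac{p+1}{2p+1}} .
\]
The following hold for all large $n$ and all $d\ge K$.
\begin{itemize}
\item[(i)] Under Assumption \ref{ass}, $\{E(\hat\theta-\theta)^2\}^{1/2}\le C\rho_{n,d}$.
\item[(ii)] Every estimator $\tilde\theta$ based on the full $n\times d$ sample satisfies
\[
\sup_{P\in\mathcal P_d^0}P\big(|\tilde\theta-\theta|\ge\rho_{n,d}/C\big)\ge\tfrac14 .
\]
\item[(iii)] Under Assumption \ref{ass}(a) alone, the proxy-free estimator has root mean squared error at most $Cn^{-p/(2p+1)}(\ln n)^{(K-1)(p+1)/(2p+1)}$.
\end{itemize}
\end{theorem}
The upper bounds are proved in Appendix \ref{app:up} and the lower bound in Appendix \ref{app:low}.

\begin{remark}
The factor $\Lambda_{n,d}$ is bounded if and only if $d\ln d\gtrsim n^{1/(2p+1)}$. The proof of (ii) shows that $n^{-p/(2p+1)}$ remains a lower bound when $V$ is observed. It is also attainable in that case, since further variables can be simulated from $V$. Hence $d\gtrsim n^{1/(2p+1)}/\ln n$ is necessary and sufficient for estimation at the rate available with an observed factor.
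\end{remark}

\begin{remark}
The bound in (iii) is of smaller order than \eqref{old} for every $d$. It needs no monotonicity and no smoothness in $v$. By (ii), its logarithmic factor cannot be reduced when $d$ is fixed.
\end{remark}

\section{Examples}

Table \ref{tab} evaluates the rate for $p=2$ and $K=5$. In this case \eqref{old} is never smaller than $n^{-1/3}$, and it reaches that order only when $d\gtrsim n^{2/3}\ln n$.

\begin{table}[ht]
\centering
\caption{The minimax rate is $n^{-2/5}(\ln n)^{r}$ when $p=2$, $K=5$ and $d\asymp n^\alpha$.}\label{tab}
\medskip
\begin{tabular}{cccccc}
\hline
$\alpha$&$[0,2/25)$&$[2/25,1/10)$&$[1/10,2/15)$&$[2/15,1/5)$&$[1/5,\infty)$\\
$r$&$12/5$&$9/5$&$6/5$&$3/5$&$0$\\
\hline
\end{tabular}
\end{table}

Frank and Farlie--Gumbel--Morgenstern links with parameters in a compact set of positive values satisfy all of Assumption \ref{ass}, for suitable $M$ and $\kappa$. Gaussian, Clayton and Gumbel links violate (b), but they satisfy (a) for every $p$. Indeed, with parameter $\vartheta$, their conditional distribution functions are
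\[
\Phi\Big(\frac{\Phi^{-1}(x)-\vartheta\Phi^{-1}(v)}{\sqrt{1-\vartheta^2}}\Big),\qquad
\{1+v^\vartheta(x^{-\vartheta}-1)\}^{-1-1/\vartheta},\qquad e^{t-z}(t/z)^{\vartheta-1}.
\]
Here $\Phi$ is the standard normal distribution function, $t=-\ln v$, and $z=\{(-\ln x)^\vartheta+t^\vartheta\}^{1/\vartheta}\ge\max(t,-\ln x)$. In each case every derivative in $x$ is bounded on $I_j\times(0,1)$. Part (iii) therefore covers both families simulated by \citet{GKTW25}.

\section{Discussion}

Theorem \ref{thm} separates two sources of accuracy in a factor copula model. Conditional independence gives the univariate exponent. Proxies then remove the logarithmic factors, at thresholds in $d$ that no estimator can lower.

The results are theoretical, and we report no numerical experiments. The proxy steps were designed to attain the exact rate and need large samples, whereas the proxy-free estimator is a single explicit average. The tuning uses $p$, and the proxy steps also use $M$ and $\kappa$. We leave two questions open:
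\begin{itemize}
\item the cost of adapting to unknown smoothness, and of letting $K$ grow;
\item the exact logarithmic factor for growing $d$ when the links have tail dependence, so that condition (b) fails.
\end{itemize}

\section{Appendix}

We take $n$ large throughout, and $C$ may change from line to line. An event is \emph{likely} if it fails with probability at most $Ce^{-\ln^2n/C}$. An intersection of polynomially many such events, with common constants, is likely. We write $\|\cdot\|_r$ for the $L^r$ norm. We use three classical inequalities for $2\pi$-periodic functions \citep{DL93}.
\begin{itemize}
\item (Jackson) A function $w\in C^p$ is within $CN^{-p}\|w\|_{C^p}$, uniformly, of a trigonometric polynomial of degree at most $N$.
\item (Bernstein) If $q$ has degree at most $N$, then $|q^{(k)}(x+\ii y)|\le N^ke^{N|y|}\|q\|_\infty$.
\item (Landau--Kolmogorov) $\|w'\|_\infty\le C\|w\|_\infty^{1-1/p}\|w^{(p)}\|_\infty^{1/p}$.
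\end{itemize}

Almost surely $\hat U_j=G_j(U_j)$, where $G_j$ is the empirical distribution function of $U_j$ in fold $0$. Put $\eta=n^{-1/2}\ln n$. By the Dvoretzky--Kiefer--Wolfowitz inequality, the event
\[
\mathcal E_0=\Big\{\max_{j\le\min(d,n)}\ \sup_{0\le x\le1}|G_j(x)-x|\le\eta\Big\}
\]
is likely. We have $a\le L$ and $2^L\le n^{1/4}$, so $\eta\le h2^{-L}$. Hence, on $\mathcal E_0$,
\begin{equation}\label{supp}
|\varphi_\ell(G_j(x)-u_j)|\le C2^\ell\,\one\{|x-u_j|\le2h2^{-\ell}\},\qquad 0\le\ell\le L.
\end{equation}
Expectations given $V$ refer to a new row, with all previously fitted functions held fixed. Define
\[
g_{j,\ell}(v)=\int\varphi_\ell(x-u_j)c_j(x,v)\dd x,\qquad e_{j,\ell}(v)=E(Z_{j,\ell}\mid V=v)-g_{j,\ell}(v).
\]
Condition (a), Taylor's formula and the mean value theorem give
\begin{equation}\label{kern}
\|g_{j,\ell}-c_j(u_j,\cdot)\|_\infty\le C2^{-p\ell},\qquad \|e_{j,\ell}\|_\infty\le C2^\ell\eta .
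\end{equation}
The first bound holds for all $\ell\ge0$, and the second holds on $\mathcal E_0$ for $\ell\le L$.

\subsection{Proof of Proposition \ref{prop}}\label{app:prop}

Fix $j\le K$ and a realization of fold $0$ in $\mathcal E_0$. At each stage we condition on the earlier folds and assume that the earlier likely events hold. Put $\delta=(m\ln m)^{-p/2}$. Since $m\le n_*$ and $\ln m\asymp\ln n$,
\begin{equation}\label{noise}
2^a\eta\le Cm^{-p}\ln^{3/2}m\le\min(\delta,\tau^{p+1}).
\end{equation}
The recursion for $\varrho_b$ gives $\varrho_b=\tau^{p-p(1-1/p)^b}$. Thus $\varrho_b\ge\tau^p$ and $\varrho_B\le\tau^{p-\gamma}=o(\beta)$.

\medskip\noindent\textbf{Step 1: properties of a proxy.}
Let $t_b(v)=E(S_b\mid V=v)=m^{-1}\sum_l\int G_l(x)c_l(x,v)\dd x$, with $l$ running over the block. By (b) and (c), $\|t_b\|_{C^p}\le M$ and $t_b'\ge\kappa-M\eta\ge\kappa/2$. Conditional independence and Hoeffding's inequality give
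\begin{equation}\label{hoef}
E(|S_b-t_b(V)|\mid V)\le m^{-1/2},\qquad P(|S_b-t_b(V)|>\tau\mid V)\le2e^{-2\ln^2m}.
\end{equation}

Every $r\in C^p[0,1]$ can be written as $r=w^*\circ t_b$, where $w^*$ is $2\pi$-periodic and
\begin{equation}\label{ext}
\|w^*\|_{C^p}\le C\|r\|_{C^p},\qquad\|w^*\|_\infty\le C\|r\|_\infty .
\end{equation}
To see this, note that $r\circ t_b^{-1}$ satisfies these bounds on $t_b([0,1])$, a subinterval of $[0,1]$ of length at least $\kappa/2$. Extend it by reflection of order $p$ at both endpoints, multiply by a smooth cutoff supported in $[-1,2]$, and periodize.

Next we show that
\begin{equation}\label{smooth}
\big\|E\{w(S_b)\mid V=\cdot\}\big\|_{C^p}\le C\|w\|_{C^p},\qquad w\in C^p[0,1].
\end{equation}
Differentiate $\int w(m^{-1}\sum_lG_l(x_l))\prod_lc_l(x_l,v)\dd x$ in $v$ a total of $k$ times, where $1\le k\le p$. This gives one term for each $k$-tuple of indices. Let $J$ be the set of distinct indices in a tuple. For $l\in J$, the differentiated factor integrates to zero in $x_l$. In that term we may therefore replace $w(\cdot)$ by the mixed difference
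\[
\sum_{J'\subset J}(-1)^{|J'|}w\Big(m^{-1}\sum_{l\notin J'}G_l(x_l)\Big),
\]
whose modulus is at most $m^{-|J|}\|w\|_{C^p}$. The term is then at most $(M/m)^{|J|}\|w\|_{C^p}$ in modulus. There are at most $s^km^s$ tuples with $|J|=s$, which proves \eqref{smooth}.

\medskip\noindent\textbf{Step 2: the residuals.}
Let $r_b(v)=E(R_b\mid V=v)$. We prove by induction that, on a likely event,
\begin{equation}\label{ind}
\|r_b\|_{C^p}\le C_b,\qquad\|r_b\|_\infty\le C_b\varrho_b,\qquad b=0,\dots,B,
\end{equation}
for constants $C_b$. The case $b=0$ follows from (b) and \eqref{supp}.

Assume \eqref{ind} for $b-1$, and write $r_{b-1}=w^*\circ t_b$ as in \eqref{ext}. The Landau--Kolmogorov inequality gives $\|w^*{}'\|_\infty\le CC_{b-1}\varrho_{b-1}^{1-1/p}=CC_{b-1}\varrho_b/\tau$. We choose $A_b$ to be a large enough multiple of $C_{b-1}$ that $w^*\in\mathcal W_b$.

Let $\one_x=\one\{|S_b-x|\le2\tau\}$ and $P_x=E\one_x$. By \eqref{hoef} and the bounds on $t_b'$, we have $P_x\le C\tau$ for all $x$, and $P_x\ge\tau/C$ for $x\in t_b([0,1])$. Since $R_{b-1}$ and $S_b$ are conditionally independent given $V$,
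\begin{align*}
|E(R_{b-1}\one_x)-w^*(x)P_x|&=\big|E[\{w^*(t_b(V))-w^*(x)\}\one_x]\big|\\
&\le A_b\frac{\varrho_b}{\tau}\big(3\tau P_x+2e^{-2\ln^2m}\big)\le C\tau\varrho_b .
\end{align*}
The variable $S_b$ takes at most $n^2$ values, so there are only polynomially many distinct indicators $\one_x$. Also $|R_{b-1}|\le C2^a$. By Hoeffding's inequality, it is likely that $\mathbb P_b(R_{b-1}\one_x)$ and $\mathbb P_b\one_x$ are within $C2^a\eta$ of their means for all $x$. By \eqref{noise}, $2^a\eta\le\tau\varrho_b$. Consequently,
\[
\Big|\Xi_b(w)-\sup_xP_x|w^*(x)-w(x)|\Big|\le C\tau\varrho_b\qquad\text{for all }w\in\mathcal W_b.
\]
It follows that $\Xi_b(\hat w_b)\le\Xi_b(w^*)+1/n\le C\tau\varrho_b$, and hence $|\hat w_b-w^*|\le C\varrho_b$ on $t_b([0,1])$. Using \eqref{hoef} again,
\[
|r_b(v)|\le|(w^*-\hat w_b)(t_b(v))|+\|\hat w_b'\|_\infty m^{-1/2}\le C\varrho_b .
\]
The bound on $\|r_b\|_{C^p}$ follows from \eqref{smooth}. This proves \eqref{ind}. In particular, $\|r_B\|_\infty=o(\beta)$.

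\medskip\noindent\textbf{Step 3: the variance of the last proxy.}
Write $t=t_{B+1}$. For $l$ in the last block, let $\mu_l(v)=E(\hat U_l\mid V=v)$, and let $\sigma^2(v)=m^{-1}\sum_l\mathrm{Var}(\hat U_l\mid V=v)$. By (b), these functions have Lipschitz constants at most $3M$.

Consider any two rows of fold $B+1$. Given that their factors are $v_1$ and $v_2$, the statistic $(2m)^{-1}\sum_l(\hat U_l^{(i)}-\hat U_l^{(i')})^2$ has mean
\[
\frac{\sigma^2(v_1)+\sigma^2(v_2)}2+\frac1{2m}\sum_l\{\mu_l(v_1)-\mu_l(v_2)\}^2 .
\]
For any $v$, this is within $C(|v_1-v|+|v_2-v|)$ of $\sigma^2(v)$. By Hoeffding's inequality, it is likely that all these pair statistics are within $\tau$ of their conditional means, and that $|S^{(i)}-t(V^{(i)})|\le\tau$ in all rows of the fold. Since $n\tau\ge\sqrt n$, it is also likely that every $v\in[0,1]$ is within $\tau$ of at least two of the $V^{(i)}$.

On these events, for any $x$ and $v$, at least two rows satisfy $|S^{(i)}-x|\le|x-t(v)|+(M+1)\tau$. The two rows nearest to $x$ therefore satisfy $|t(V^{(i)})-t(v)|\le2|x-t(v)|+(M+2)\tau$. As $t'\ge\kappa/2$, we obtain
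\begin{equation}\label{sig}
|\hat\sigma^2(x)-\sigma^2(v)|\le C\{|x-t(v)|+\tau\}\qquad\text{for all }x,v\in[0,1].
\end{equation}

\medskip\noindent\textbf{Step 4: the noise correction.}
Let $q$ be a real trigonometric polynomial of degree at most $N'=2KN\le\frac12\sqrt{m\ln m}$. For a standard normal $\xi$, we have $q^{[s]}(x)=Eq(x+\ii\xi\sqrt{s/m})$. Bernstein's inequality gives, for $0\le s\le1/2$ and $k\ge0$,
\begin{equation}\label{amp}
\|(q^{[s]})^{(k)}\|_\infty\le2e^{N'^2s/(2m)}N'^k\|q\|_\infty\le2m^{1/16}N'^k\|q\|_\infty .
\end{equation}
In particular $\|\mathcal D\hat q\|_\infty\le2m^{1/16}\beta\le1$. Thus $|W_j|\le1+\sum_bA_b$ for every sample.

We claim that
\begin{equation}\label{dec}
\sup_v\big|E\{\mathcal Dq(S)\mid V=v\}-q(t(v))\big|\le m^{-1/3}\|q\|_\infty .
\end{equation}
Fix $v$ and put $s=\sigma^2(v)$. We have $\partial_sq^{[s]}=-(q^{[s]})''/(2m)$. By \eqref{hoef}, \eqref{sig} and \eqref{amp}, replacing $\mathcal Dq(S)$ by $q^{[s]}(S)$ changes the conditional mean by at most $Cm^{1/16}(N'^2/m)\tau\|q\|_\infty$.

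Given $V=v$, the variable $S-t(v)$ is a sum of $m$ independent centred terms bounded by $1/m$. Replace them one at a time by normal variables with the same variances, as in Lindeberg's method. By a third-order Taylor expansion and \eqref{amp}, the mean changes by at most $Cm^{-2}m^{1/16}N'^3\|q\|_\infty$. After the replacement the mean is exactly $q(t(v))$, because $Ee^{\ii k\xi\sqrt{s/m}}=e^{-k^2s/(2m)}$. The two errors total at most $Cm^{-7/16}\ln^2m\,\|q\|_\infty$, which proves \eqref{dec}.

Now apply Hoeffding's inequality in fold $B+2$ to $\mathcal Dq(S)$ and $R_B\mathcal Dq(S)$, for $q(x)=\cos kx$ and $q(x)=\sin kx$ with $k\le N'$. It is likely that all these averages are within $C2^am^{1/16}\eta$ of their means. The real Fourier coefficients of a general $q$ are at most $2\|q\|_\infty$ in modulus. By linearity, the deviations for $q$ are at most
\[
CN'2^am^{1/16}\eta\|q\|_\infty\le Cm^{9/16-p}\ln^2m\,\|q\|_\infty\le m^{-p/2-1/3}\|q\|_\infty,
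\]
where we used $p\ge2$. Combine this with \eqref{dec}, the conditional independence of $R_B$ and $S$, and $\|r_B\|_\infty\le\beta$. Simultaneously for all $q$ of degree at most $N'$, we get
\begin{equation}\label{func}
\begin{aligned}
\Big|\mathbb P_{B+2}\mathcal Dq(S)-\int_0^1q\circ t\Big|&\le2m^{-1/3}\|q\|_\infty,\\
\Big|\mathbb P_{B+2}[R_B\mathcal Dq(S)]-\int_0^1r_B\,(q\circ t)\Big|&\le2\beta m^{-1/3}\|q\|_\infty .
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Step 5: the last fit.}
Define
\[
\Psi(q)=\max_{f\in\mathcal Q-q}\int_0^1\Big\{(r_B-q\circ t)(f\circ t)^{2K-1}-\tfrac12(f\circ t)^{2K}\Big\}.
\]
By \eqref{func} and $2K\gamma=1/4$,
\[
\sup_{\mathcal Q}|\hat\Psi-\Psi|\le C\beta^{2K}m^{-1/3}=Cm^{-pK-1/12}\le\delta^{2K}.
\]
By \eqref{ext}, \eqref{ind} and Jackson's inequality, there is a real $q^*$ of degree at most $N$ with $\|r_B-q^*\circ t\|_\infty\le C\delta$ and $\|q^*\|_\infty\le C(\varrho_B+\delta)\le\beta$. So $q^*\in\mathcal Q$.

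Young's inequality gives $|y||z|^{2K-1}\le\frac14z^{2K}+Cy^{2K}$, and therefore $\Psi(q^*)\le C\delta^{2K}$. Taking $f=q^*-\hat q$ in the definition of $\Psi(\hat q)$ and using the same inequality,
\[
\tfrac14\|(q^*-\hat q)\circ t\|_{2K}^{2K}-C\delta^{2K}\le\Psi(\hat q)\le\Psi(q^*)+2\delta^{2K}.
\]
Hence $\|r_B-\hat q\circ t\|_{2K}\le C\delta$. Since $r_0-\bar W_j=r_B-E\{\mathcal D\hat q(S)\mid V=\cdot\}$, the bound \eqref{dec} gives $\|r_0-\bar W_j\|_K\le C\delta+m^{-1/3}\beta\le C\delta$. Finally, $r_0=g_{j,a}+e_{j,a}$ is uniformly within $C\delta$ of $c_j(u_j,\cdot)$, by \eqref{kern} and \eqref{noise}. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm}(i) and (iii)}\label{app:up}

In both cases $|W_j|\le C$, and there is a likely event $\mathcal E\subset\mathcal E_0$, determined by folds $0,\dots,B+2$, on which
\begin{equation}\label{pilot}
\|\bar W_j-c_j(u_j,\cdot)\|_K\le C2^{-pa},\qquad j\le K.
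\end{equation}
With proxies, this is Proposition \ref{prop}. For $a=1$ and $W_j=0$, it follows from (a). The rest of the proof uses only (a) and these facts.

\medskip\noindent\textbf{Step 1: counting levels.}
For $k\ge1$, the number of $\bl\in\mathcal L^K$ with $|\bl|=s$ and exactly $k$ non-zero entries is $\binom Kk\binom{s-ka+k-1}{k-1}$ if $s\ge ka$, and zero otherwise. So at most $C\Gamma(s)$ multi-indices have $|\bl|=s$.

The function $\Gamma$ is non-decreasing, and $\Gamma(s+s')\le C\{\Gamma(s)+(1+s')^{K-1}\}$ for $s'\ge0$. Since $0\le L-\log_2n_*\le1+\log_2\Gamma_*$, we have $\Gamma(L)\le C\Gamma_*$. Summing over $\bl\in\mathcal L^K$, we obtain
\begin{equation}\label{count}
\sum_{|\bl|\le L}2^{|\bl|}\le C\Gamma_*2^L,\qquad\sum_{|\bl|>L}2^{-p|\bl|}\le C\Gamma_*2^{-pL}.
\end{equation}

\medskip\noindent\textbf{Step 2: variance.}
Condition on folds $0,\dots,B+2$ and assume $\mathcal E$. By \eqref{supp} and (a), we have $|Y_{j,\ell}|\le C2^\ell$ and $E(|Y_{j,\ell}|\mid V)\le C$ for $\ell\le L$. Hence $E(|Y_{j,\ell}Y_{j,\ell'}|\mid V)\le C2^{\min(\ell,\ell')}$.

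For different $j$, the families $(Y_{j,\ell})_\ell$ involve disjoint sets of variables, so they are conditionally independent given $V$. The second moment of the sum in \eqref{est} is therefore at most
\[
C\sum_{|\bl|,|\bl'|\le L}2^{(|\bl|+|\bl'|)/2}\,2^{-|\bl-\bl'|/2}\le C\sum_{|\bl|\le L}2^{|\bl|}.
\]
Here we used $2^{(|\bl|+|\bl'|)/2}\le(2^{|\bl|}+2^{|\bl'|})/2$ and summed a geometric series in each coordinate. By \eqref{count}, the conditional variance of $\hat\theta$ is at most $C\Gamma_*2^L/n$.

\medskip\noindent\textbf{Step 3: the estimated margins.}
We show that
\begin{equation}\label{marg}
\big\{E\big(\|e_{j,\ell}\|_K^{2K}\one_{\mathcal E_0}\big)\big\}^{1/(2K)}\le C(2^\ell/n)^{1/2},\qquad\ell\le L.
\end{equation}
On $\mathcal E_0$, Taylor's formula on the set $|x-u_j|\le2h2^{-\ell}$ gives
\[
e_{j,\ell}(v)=\int\varphi_\ell'(x-u_j)\{G_j(x)-x\}c_j(x,v)\dd x+O(2^{2\ell}\eta^2).
\]
The remainder is at most $C(2^\ell/n)^{1/2}$, because $2^\ell\le n^{1/4}$. The integral is the centred average over fold $0$ of $T_v(U_j)$, where $T_v(y)=\int_y^1\varphi_\ell'(x-u_j)c_j(x,v)\dd x$.

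Integration by parts gives $|T_v(y)|\le M|\varphi_\ell(y-u_j)|+M\|\varphi\|_1$. Thus $\|T_v\|_\infty\le C2^\ell$ and $ET_v(U_j)^2\le C2^\ell$. By Rosenthal's inequality, the centred average has $L^{2K}$ norm at most $C(2^\ell/n)^{1/2}$, uniformly in $v$. Integrating over $v$ proves \eqref{marg}.

\medskip\noindent\textbf{Step 4: bias.}
Write $E(Y_{j,\ell}\mid V=\cdot)=\Delta_{j,\ell}+\Delta'_{j,\ell}$. The function $\Delta_{j,\ell}$ is obtained from \eqref{Y} by replacing $(W_j,Z_{j,\ell})$ with $(\bar W_j,g_{j,\ell})$, and $\Delta'_{j,\ell}$ by replacing them with $(0,e_{j,\ell})$.

On $\mathcal E$, the bounds \eqref{kern} and \eqref{pilot} give $\|\Delta_{j,\ell}\|_K\le C2^{-p\ell}$ for all $\ell\in\mathcal L$. The series $\sum_{\ell\in\mathcal L}\Delta_{j,\ell}$ telescopes to $c_j(u_j,\cdot)$. By H\"older's inequality, $\theta=\sum_{\bl\in\mathcal L^K}\int\prod_j\Delta_{j,\ell_j}$, and the series converges absolutely. By \eqref{count}, its terms with $|\bl|>L$ contribute at most $C\Gamma_*2^{-pL}$.

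The conditional mean of $\hat\theta$ is $\sum_{|\bl|\le L}\int\prod_j(\Delta_{j,\ell_j}+\Delta'_{j,\ell_j})$. Expand the product, and let $J$ be the set of indices at which $\Delta'$ is chosen. For $J\ne\emptyset$, apply H\"older's inequality and \eqref{marg}, and sum the geometric series in the levels outside $J$. On $\mathcal E$, the terms with $J\neq\emptyset$ have total $L^2(P)$ norm at most
\[
C\sum_{J\ne\emptyset}\ \sum_{\sum_{j\in J}\ell_j\le L}\ \prod_{j\in J}\Big(\frac{2^{\ell_j}}n\Big)^{1/2}\le C\sum_{k=1}^K(L+1)^{k-1}2^{L/2}n^{-k/2}\le C\Big(\frac{2^L}n\Big)^{1/2}.
\]

\medskip\noindent\textbf{Step 5: conclusion.}
For every sample, $|\hat\theta-\theta|\le C\Gamma_*2^L\le Cn$. The complement of $\mathcal E$ therefore contributes at most $1/n$ to the mean squared error. Hence
\[
\{E(\hat\theta-\theta)^2\}^{1/2}\le C\Gamma_*2^{-pL}+C(\Gamma_*2^L/n)^{1/2}\le Cn^{-\frac p{2p+1}}\Gamma_*^{\frac{p+1}{2p+1}} .
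\]
Since $\Gamma_*\le C\ln^{K-1}n$, this proves (iii). For (i), it remains to check that $\Gamma_*\le C\Lambda_{n,d}$.
\begin{itemize}
\item If $d\le n_*^{1/K}$, the term $k=K$ of $\Lambda_{n,d}$ is at least $\ln^{K-1}n/C$.
\item If $n_*^{1/K}<d\le n_*$, then $a=\frac12\log_2(d\ln d)+O(1)$, so $\Gamma_*\asymp\Lambda_{n,d}$.
\item If $d>n_*$, then $2a\ge\log_2n_*$, so $\Gamma_*=1$. \hfill$\Box$
\end{itemize}

\subsection{Proof of Theorem \ref{thm}(ii)}\label{app:low}

We use the two-point method \citep[Chapter 2]{T09}. Suppose that two models have targets $\theta_\pm$ and single-row densities $p_\pm$ with
\begin{equation}\label{lecam}
\int\frac{(p_+-p_-)^2}{p_++p_-}\le\frac1{4n}.
\end{equation}
The left side dominates $\int(\sqrt{p_+}-\sqrt{p_-})^2$, so the laws of the two samples are within $1/2$ in total variation. Under one of the two models, any given estimator then has error at least $|\theta_+-\theta_-|/2$ with probability at least $1/4$.

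We perturb the copula density $c_0(x,v)=1+\frac12(2x-1)(2v-1)$. It satisfies $c_0\ge1/2$ and $\|c_0\|_{C^p}\le2$, and its conditional mean has slope $1/6$. Call $f$ \emph{admissible} for $j$ if it is supported in $I_j\times[0,1]$, integrates to zero in each variable, and has $C^p$ norm at most $\epsilon_0$.

For a small constant $\epsilon_0$, the density $c_0+f$ then meets all the requirements of $\mathcal P_d^0$. In particular it is stochastically increasing, since
\[
\partial_v\int_0^x(c_0+f)(y,v)\dd y=-x(1-x)+\int_0^x\partial_vf(y,v)\dd y,
\]
and the last integral vanishes for $x\notin I_j$ and is at most $\epsilon_0$ for $x\in I_j$.

Choose $\psi\in C^\infty(\mathbb R)$, supported in $[-h,h]$, with $\psi=1$ on $[-h/2,h/2]$ and $\int\psi=0$. Put $\psi_{j,\ell}(x)=\psi(2^\ell(x-u_j))$ for $\ell\ge0$. If $\ell'>\ell$, then $\psi_{j,\ell}=1$ on the support of $\psi_{j,\ell'}$. For fixed $j$, these functions are therefore orthogonal. Moreover, at any point at most one of them has a non-zero derivative of positive order.

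\medskip\noindent\textbf{Step 1: the bound $n^{-p/(2p+1)}$.}
Take $c_j=c_0$ for $j\ge2$. If $u_2=\dots=u_K=1/2$, add to $c_2$ a fixed admissible non-zero multiple of $\psi_{2,0}(x)(2v-1)$. Then $g(v)=\prod_{j=2}^Kc_j(u_j,v)$ is a non-constant polynomial. With $g_0=g-\int g$ and $\ell=\lceil\log_2n_*\rceil$, put
\[
c_1^\pm(x,v)=c_0(x,v)\pm\epsilon2^{-p\ell}\psi_{1,\ell}(x)g_0(v).
\]
For a small constant $\epsilon$, the perturbation is admissible, and $\theta_+-\theta_-=2\epsilon2^{-p\ell}\int g_0^2$. Even for the joint densities of $(U_1,\dots,U_d,V)$, the integral in \eqref{lecam} is at most $C\epsilon^22^{-(2p+1)\ell}\le1/(4n)$. This gives the lower bound $n^{-p/(2p+1)}/C$, whether or not $V$ is observed.

\medskip\noindent\textbf{Step 2: oscillating links.}
We may assume $d\ge d_1=\lceil n_*^{1/K}\rceil$. Indeed, a lower bound for $d_1$ variables also applies to estimators that use fewer, and $\Lambda_{n,d}\le C\ln^{K-1}n\le C\Lambda_{n,d_1}$.

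Fix $2\le k\le K$ and put $\lambda=\log_2\{n_*/(d\ln d)^{k/2}\}$. In view of Step 1, it suffices to prove the lower bound
\begin{equation}\label{goal}
n^{-p/(2p+1)}\lambda^{(k-1)(p+1)/(2p+1)}/C\qquad\text{when }\lambda\ge2.
\end{equation}

Let $H=\lfloor\lambda/2\rfloor$. Let $\ell_0$ be the least integer for which $\bar L=k\ell_0+H$ satisfies $2^{(2p+1)\bar L}\ge nH^{k-1}$. Then $2^{(2p+1)\bar L}\asymp nH^{k-1}$. Since $k\ell_0\ge\log_2n_*-H$ and $\lambda\ge2H$, we also have $2^{\ell_0}\ge2^{H/k}\sqrt{d\ln d}$.

Let $\Omega$ be the least multiple of $2\pi$ with $\Omega\ge\sqrt{8d\ln n}$. Put $s=2K(2p+1)$ and $\chi(v)=\sin^{2s}(\pi v)$. From $d\ge d_1$ we get
\begin{equation}\label{omega}
\Omega H\le C2^{\ell_0},\qquad 2\pi s<\Omega\le2d,\qquad\Omega^{-2s}\le n^{-2}.
\end{equation}

With $H'=(k+1)H$, define the following integers for $0\le i\le H$:
\[
\nu_{j,i}=3^jH'+i\quad(1\le j<k),\qquad\nu_{k,i}=H'\sum_{j=1}^{k-1}3^j+H-i .
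\]
For a non-zero $\varepsilon\in\{-1,0,1\}^k$, we claim that
\begin{equation}\label{res}
\sum_{j=1}^k\varepsilon_j\nu_{j,i_j}=0\quad\Longleftrightarrow\quad\varepsilon=\pm(1,\dots,1,-1)\ \text{ and }\ i_1+\dots+i_k=H .
\end{equation}
The sum equals $H'\sum_{j<k}(\varepsilon_j+\varepsilon_k)3^j$ plus a term of modulus at most $kH<H'$. It can vanish only if $\sum_{j<k}(\varepsilon_j+\varepsilon_k)3^j=0$. In that case the first non-zero coefficient $\varepsilon_j+\varepsilon_k$ would be divisible by $3$, which is impossible. So $\varepsilon_j=-\varepsilon_k$ for all $j<k$, and \eqref{res} follows.

For $j\le k$, put $\zeta_{j,i}=2^{-p(\ell_0+i)}\psi_{j,\ell_0+i}$ and
\[
f_j(x,v)=\epsilon\,\chi(v)\sum_{i=0}^H\zeta_{j,i}(x)\cos(\Omega\nu_{j,i}v).
\]
This function integrates to zero in $x$. It also integrates to zero in $v$, because the frequencies of $\chi$ are multiples of $2\pi$ of modulus at most $2\pi s<\Omega$.

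Let $r+r'\le p$. By \eqref{omega}, the $i$th term of $\partial_x^r\partial_v^{r'}f_j$ is at most $C\epsilon2^{(r-p)(\ell_0+i)+r'\ell_0}\le C\epsilon2^{(r-p)i}$ in modulus. For $r=0$ these bounds are summable, and for $r\ge1$ at most one term is non-zero at any point. So $f_j$ is admissible for a small constant $\epsilon$. The two models are
\[
c_1=c_0\pm f_1,\qquad c_j=c_0+f_j\quad(2\le j\le k),\qquad c_j=c_0\quad(j>k).
\]

\medskip\noindent\textbf{Step 3: high frequencies are negligible.}
For $\emptyset\ne J\subset\{1,\dots,k\}$ and real $\omega$ with $|\omega|\ge\Omega$, we show that
\begin{equation}\label{osc}
\int_{[0,1]^d}\Big|\int_0^1\chi(v)^{|J|}e^{\ii\omega v}\prod_{j\le d,\ j\notin J}c_0(x_j,v)\dd v\Big|\dd x\le Cn^{-2}.
\end{equation}
By conjugation we may take $\omega>0$. The inner integrand is entire in $v$. Move the path to the other three sides of the rectangle with base $[0,1]$ and height $y_0=\Omega/(2d)\le1$.

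For $x,v\in[0,1]$, we have $|c_0(x,v+\ii y)|^2\le c_0(x,v)^2+y^2\le\{c_0(x,v)+y^2\}^2$. At height $y\in[0,y_0]$, the integral over $x$ of the modulus of the exponential times the product is therefore at most
\[
e^{-\omega y}(1+y^2)^d\le e^{-\Omega y/2}.
\]
The top side contributes at most $Ce^{-\Omega^2/(4d)}\le Cn^{-2}$. On the vertical sides $|\chi|\le Cy^{2s}$, so they contribute at most $C\int_0^\infty y^{2s}e^{-\Omega y/2}\dd y\le Cn^{-2}$. This proves \eqref{osc}.

\medskip\noindent\textbf{Step 4: distance and separation.}
The densities of one observed row satisfy
\[
p_+(x)-p_-(x)=2\sum_{1\in J\subset\{1,\dots,k\}}\int_0^1\prod_{j\in J}f_j(x_j,v)\prod_{j\le d,\ j\notin J}c_0(x_j,v)\dd v .
\]
Write each cosine as a sum of two exponentials. By \eqref{res}, the terms in which the frequencies of these exponentials cancel add up to
\[
D(x)=2^{2-k}\epsilon^k\,\Theta(x_1,\dots,x_k)\int_0^1\chi(v)^k\prod_{j=k+1}^dc_0(x_j,v)\dd v,
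\]
where
\[
\Theta(x_1,\dots,x_k)=\sum_{i_1+\dots+i_k=H}\ \prod_{j=1}^k\zeta_{j,i_j}(x_j).
\]
Every other term has a frequency of modulus at least $\Omega$. Since $\sum_i\|\zeta_{j,i}\|_\infty\le C$, the bound \eqref{osc} shows that $D'=p_+-p_--D$ satisfies $\|D'\|_1\le Cn^{-2}$.

Let $p_0(x)=\int_0^1\prod_{j>k}c_0(x_j,v)\dd v$. This is a probability density that does not depend on $x_1,\dots,x_k$. We have $p_\pm\ge4^{-k}p_0$ and $|D|\le\epsilon^k|\Theta|p_0$. Treating the cases $|D|\ge|D'|$ and $|D|<|D'|$ separately gives
\[
\frac{(p_+-p_-)^2}{p_++p_-}\le\frac{4D^2}{p_++p_-}+2|D'|\le C\epsilon^{2k}\Theta^2p_0+2|D'| .
\]
The function $\Theta$ is a sum of $\binom{H+k-1}{k-1}\asymp H^{k-1}$ orthogonal terms. Hence $\|\Theta\|_2^2\le CH^{k-1}2^{-(2p+1)\bar L}\le C/n$. So \eqref{lecam} holds for a small constant $\epsilon$ and large $n$.

Finally, apply the same expansion to $\theta_+-\theta_-$, with $d$ replaced by $K$ and $x_j=u_j$. The function $\chi$ vanishes to order $2s$ at $0$ and $1$. Integrating by parts $2s$ times therefore bounds the total of the oscillating terms by $C\Omega^{-2s}\le Cn^{-2}$. Since $\Theta(u_1,\dots,u_k)=\binom{H+k-1}{k-1}2^{-p\bar L}$ and $c_0\ge1/2$,
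\[
\theta_+-\theta_-\ge\frac{\epsilon^k}{C}H^{k-1}2^{-p\bar L}-Cn^{-2}\ge\frac1Cn^{-\frac p{2p+1}}H^{\frac{(k-1)(p+1)}{2p+1}} .
\]
As $H\ge\lambda/4$, this proves \eqref{goal}. Taking the largest of these bounds over $k$, together with the bound of Step 1, gives (ii). \hfill$\Box$

\end{document}
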